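# A Short Proof of Causal Structure Recovery with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and Liu (2024) showed that the whole causal structure of a linear latent variable model can be recovered in two cases. One has arbitrary noise and one pure child per latent variable; the other has partly non-Gaussian noise and needs no pure child. Their proof works through many graph configurations. We give a short proof that reconstructs the covariance matrix of all variables, latent and observed. One lemma on disjoint paths justifies both of their tetrad tests, one derivative of a log characteristic function handles the non-Gaussian case, and the Cauchy–Schwarz inequality removes duplicate latent variables. The proof is constructive, and it shows that the additional graphical assumption of the second case is unnecessary.

## 1 Introduction

Causal discovery seeks causal relations in observational data, and the variables of greatest interest are often unmeasured. Such variables are usually located through their pure children. Early results asked for three pure children per latent variable (Silva et al., 2006; Kummerfeld & Ramsey, 2016). Later ones asked for two, at the price of non-Gaussian noise (Cai et al., 2019; Xie et al., 2020).

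Li, Zhang and Liu (2024), henceforth LZL, went further by using pairs of children that may be joined by an edge. Their main result (their Theorem 4, together with their Theorems 2 and 3) identifies all latent variables and recovers the whole graph up to Markov equivalence, with some additional orientations. The proof detects the pairs, sorts them into two types, and develops a merging rule for each combination of types in each case.

Our starting point is that a pair already reveals the covariance of its latent parent with every observed variable outside the pair. The missing number is the *variance* of the parent. Once this is known, two pairs share a parent exactly when their parents have correlation ±1, and what remains is causal discovery without latent variables.

This note makes three contributions. First, it derives both tetrad tests of LZL from one lemma. Second, it treats the non-Gaussian case by a calculation in two variables, under a weaker assumption. Third, it finishes both cases by a single covariance argument. The complete proof is in Appendix A. Appendix B, which the proof does not need, checks that the conclusion also holds for the original algorithms of LZL.

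## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph on $\mathbf V=\mathbf L\cup\mathbf O$, with no edge from the observed variables $\mathbf O$ to the latent variables $\mathbf L$. Each variable $V$ is a linear combination of its parents, with nonzero coefficients, plus a noise $\epsilon_V$. The noises are independent and centered, with finite positive variances. Hence the covariance matrix $\Sigma_{\mathbf V}$ is positive definite. We write $\mathrm{Pa}$, $\mathrm{Pa}_{\mathbf L}$ and $\mathrm{Nei}$ for parents, latent parents and neighbors. A *trek* is a path without colliders.

Throughout, the model is faithful in the following sense.

- **(F1)** Two variables that are d-connected given a set are dependent, and have nonzero partial correlation, given that set.
- **(F2)** If vertex-disjoint treks join $X$ to $U$ and $Z$ to $W$, for distinct observed $X,Z,U,W$, then $\mathrm{Cov}(X,U)\mathrm{Cov}(Z,W)\ne\mathrm{Cov}(X,W)\mathrm{Cov}(Z,U)$.

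This is the sense in which LZL use faithfulness. Their last step reads d-separations from covariances, and they apply the Tetrad Representation Theorem (Spirtes et al., 2000; Sullivant et al., 2010) as an equivalence, which includes (F2). As in LZL, we work in the limit of infinite data, so the distribution of $\mathbf O$ is known, and we are told which of the two cases holds.

**Definition 1.** *(Pure child, generalized pure pair)* An observed child of $L\in\mathbf L$ is *pure* if $L$ is its only neighbor. A set $S$ of two observed children of $L$ is a *generalized pure pair* with parent $L$ if neither has a neighbor outside $S\cup\{L\}$. It is *pseudo-pure* if its members are adjacent, and *pure* otherwise. The set of generalized pure pairs is $\mathbb S$.

Pairs in $\mathbb S$ that meet have the same parent, and a pseudo-pure pair meets no other pair in $\mathbb S$.

**Definition 2.** *(Tetrad constraint)* For distinct $X,Z\in T\subseteq\mathbf O$, we write $\mathrm{Tet}(X,Z;T)$ if $\mathrm{Cov}(X,U)\mathrm{Cov}(Z,W)=\mathrm{Cov}(X,W)\mathrm{Cov}(Z,U)$ for all $U,W\in\mathbf O\setminus T$.

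Let $S$ be a generalized pure pair, or a single pure child, with parent $L$. Each $X\in S$ equals $\lambda_XL$ plus a combination of the noises of $S$, and $\lambda_X\neq0$ by (F1). These noises enter no variable outside $S$, so

$$\mathrm{Cov}(X,V)=\lambda_X\,\mathrm{Cov}(L,V)\qquad\text{for all }V\in\mathbf V\setminus S.\tag{1}$$

## 3 Identifying Latent Variables

Assumptions 1, 2 and 3 below are those of LZL. Assumption 1 lets us find $\mathbb S$. Either of the others then supplies a second indicator for each pair, from which the latent variables follow.

### 3.1 Partially Identifying Latent Variables

**Assumption 1.** *(a) Every latent variable is the parent of a generalized pure pair. (b) Every latent variable has a latent neighbor. (c) Every observed root has at least three children.*

Let $\mathcal G^\circ$ be $\mathcal G$ with the edge inside each pseudo-pure pair deleted, and let $N(V)$ be the set of neighbors of $V$ in $\mathcal G^\circ$. Thus $N(V)=\mathrm{Nei}(V)$ unless $V$ lies in a pseudo-pure pair. Call the members of the generalized pure pairs of $L$ its *pendant* children. Each has $L$ as its only neighbor in $\mathcal G^\circ$, and there are at least two of them. This leaves enough room to extend disjoint paths of $\mathcal G^\circ$ to observed endpoints, which gives the key lemma.

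**Lemma 1.** *Suppose Assumption 1 holds, and let $X,Z\in\mathbf O$ be distinct. Consider either of two settings:*

1. *$T=\{X,Z\}$ and $R=X$;*
2. *$T=\{X,Y,Z\}$, where $\{X,Y\}\in\mathbb S$ has parent $R$ and $Z\ne Y$.*

*Put $A=N(R)\setminus T$ and $B=N(Z)\setminus(T\cup\{R\})$. If $\mathrm{Tet}(X,Z;T)$ holds, then:*

*(a) $A=\emptyset$, or $B=\emptyset$, or $A=B=\{W\}$ for some vertex $W$;*

*(b) if the members of $T$ share a latent parent, then $Z$ has no $\mathcal G$-neighbor in $\mathbf O\setminus T$.*

**Definition 3.** *(Candidate variable)* An observed variable $X$ is a *candidate* if, for every two-element set $C\subseteq\mathbf O\setminus\{X\}$, some observed variable outside $C\cup\{X\}$ is dependent on $X$ given each subset of $C$.

The first setting of Lemma 1 yields LZL's test for pairs.

**Proposition 1.** *Suppose Assumption 1 holds. Then $\{X,Z\}\in\mathbb S$ if and only if $X$ and $Z$ are candidates and $\mathrm{Tet}(X,Z;\{X,Z\})$ holds.*

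Fix $S=\{X,Y\}\in\mathbb S$ with parent $L$ and with $X$ listed first, and put $L_S=\lambda_XL$. By (F1), $X$ is correlated with the pendant children of any latent neighbor of $L$. For any observed $U\notin S$ correlated with $X$, Equation (1) gives

$$r:=\frac{\lambda_Y}{\lambda_X}=\frac{\mathrm{Cov}(Y,U)}{\mathrm{Cov}(X,U)}.\tag{2}$$

A *second indicator* for $S$ is a linear combination $X'$ of observed variables such that

$$X'=\mu L_S+\epsilon_Q,\qquad\mu\ne0,\tag{3}$$

where $Q\neq X$ is an observed child of $L$ that has no children.

### 3.2 Finding a Second Indicator: Case I

**Assumption 2.** *(a) Every latent variable has a pure child. (b) Every latent variable $L$ has at least four neighbors, and they do not consist exactly of a latent variable $L'$, a pure pair, and an observed variable $Z$ with $\mathrm{Nei}(Z)=\{L,L'\}$.*

The second setting of Lemma 1 yields a test for pure children. The configuration excluded by Assumption 2(b) is just the alternative $A=B=\{W\}$.

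**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $\{X,Y\}\in\mathbb S$ has parent $L$, and $Z\in\mathbf O\setminus\{X,Y\}$. Then $Z$ is a pure child of $L$ if and only if $\mathrm{Tet}(X,Z;\{X,Y,Z\})$ holds.*

If some $Z$ passes this test, take $X'=Q=Z$. Otherwise Assumption 2(a) places a pure child inside $S$. Then $S$ is pure, and we take $X'=Q=Y$.

### 3.3 Finding a Second Indicator: Case II

**Assumption 3.** *(a) If a pair in $\mathbb S$ meets no other pair in $\mathbb S$, both of its noises are non-Gaussian. (b) The parent $L$ of any pseudo-pure pair $S$ has a child $V_1\notin S$ with $L\perp\!\!\!\perp\mathrm{Pa}(V_1)\setminus\{L\}$. If $L$ is a root, it has another such child $V_2$, with $V_1\perp\!\!\!\perp V_2\mid L$.*

We need only the following consequence of part (a).

**Assumption 3′.** *Both noises of every pseudo-pure pair are non-Gaussian.*

On an open disc about the origin where the characteristic function of $(X,Y)$ has no zero, define

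$$\psi(s,t)=\log\mathbb E\,e^{i(sX+tY)},\qquad g=(\partial_t-r\partial_s)\psi,\qquad H=\partial_sg,\qquad K=\partial_tg.$$

The derivatives exist and are continuous because variances are finite. The latent parent contributes to $\psi$ a function of $s+rt$, which $\partial_t-r\partial_s$ annihilates. Only the two noises remain.

**Lemma 3.** *Suppose Assumptions 1 and 3′ hold, and let $S=\{X,Y\}\in\mathbb S$.*

*(a) $S$ is pure if and only if $H$ is a function of $s$ alone.*

*(b) Let $S$ be pseudo-pure and $\delta\in\mathbb R$. Then $H$ is a function of $s+\delta t$ alone if and only if $X\to Y$ is an edge with coefficient $\delta$. In that case $H(s,0)$ is nonconstant and*

$$K(s,0)-K(0,0)=\delta\,\big(H(s,0)-H(0,0)\big).\tag{4}$$

If $S$ is pure, take $X'=Q=Y$. Otherwise, for each order of the pair, solve (4) for $\delta$ and check the condition in (b). Exactly one order succeeds. In that order, take $X'=Y-\delta X$ and $Q=Y$.

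### 3.4 Fully Identifying Latent Variables

From here on the two cases coincide.

**Theorem 1.** *Suppose Assumption 1 holds together with Assumption 2 or Assumption 3′. Then the number of latent variables and the matrix $\Sigma_{\mathbf V}$ can be computed from the distribution of $\mathbf O$, up to relabeling and rescaling the latent variables.*

The construction uses $O(|\mathbf O|^4)$ independence and tetrad tests, as does that of LZL. In Case II it also checks at most three identities between bivariate functions per pair.

### 3.5 Discussion

The table shows where the argument has become shorter.

| Task | LZL | This note |
|---|---|---|
| Justify the tetrad tests | Fifteen cases and subcases in their Theorem 1, Lemma 2 and Corollary 1 | Two trek constructions in Lemma 1 |
| Use non-Gaussianity | Six configurations, Assumption 3(b), Darmois–Skitovich theorem | Differentiate $\psi$ for each direction of the edge |
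| Merge pairs | Six rules in their Propositions 1 and 2 | Correlation ±1 |
| Recover edges | Artificial indicators and PC-MIMBuild | Ordinary PC on $\Sigma_{\mathbf V}$ |

## 4 Inferring Causal Relations between Any Two Variables

Rescaling does not change which partial correlations vanish, so Theorem 1 lets us treat every variable as observed.

> **Algorithm 1: Recovering the whole causal structure.**
> 1. Find $\mathbb S$ by Proposition 1, and choose a maximal family of disjoint pairs in it.
> 2. Find a second indicator for each chosen pair by Lemma 2 or Lemma 3.
> 3. Compute $\Sigma_{\mathbf V}$ as in the proof of Theorem 1.
> 4. Find the skeleton and v-structures by the PC algorithm, using partial correlations.
> 5. Direct every edge between $\mathbf L$ and $\mathbf O$ towards $\mathbf O$. Whenever $L\to O_i-O_j$ with $L,O_j$ nonadjacent, direct $O_i\to O_j$. Return the resulting graph $\hat{\mathcal G}$.

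**Theorem 2.** *Suppose Assumption 1 holds together with Assumption 2 or Assumption 3′ (in particular, Assumption 3 suffices). Then, up to relabeling the latent variables:*

1. *the skeletons of $\hat{\mathcal G}$ and $\mathcal G$ agree, and so do their v-structures;*
2. *every edge $O_i\to O_j$ of $\mathcal G$ between observed variables with $\mathrm{Pa}_{\mathbf L}(O_i)\ne\mathrm{Pa}_{\mathbf L}(O_j)$ has this direction in $\hat{\mathcal G}$.*

## 5 Relation to Existing Work

Under Assumption 2 or 3, the identifiability result is due to LZL, and theirs is the only earlier proof we know. We also take from them the candidate variables, the tests in Proposition 1 and Lemma 2, the correction $Y-\delta X$, and the final orientation argument, which uses the first rule of Meek (1995). None of their lemmas is assumed.

The remaining tools have a long history. Equation (5) below is the three-indicator formula of factor analysis (Bollen, 1989). Identifying a latent covariance matrix and then its graph is a familiar plan; see Zhang et al. (2026) for a recent instance. Identification through log characteristic functions goes back to Reiersøl (1950) and Kagan et al. (1973), and Ben-Moshe (2021) uses their second derivatives. The operator $\partial_t-r\partial_s$ corresponds to the pseudo-residual $Y-rX$ of Cai et al. (2019). Closest to Lemma 3 are Cai et al. (2023) and Chen et al. (2024), who detect and orient confounded edges with higher-order cumulants. Lemma 3 needs only second moments and allows a Gaussian latent parent.

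Other results in this area do not contain Theorem 2. The rank-based guarantee of Dong et al. (2024) excludes latent variables in triangles, and every pseudo-pure pair forms a triangle with its parent. Li & Liu (2025), Li, Wang & Liu (2025) and Dai et al. (2026) allow other graphs but work with non-Gaussian models, whereas Case I may be entirely Gaussian.

## 6 Conclusion and Future Work

The theorem of LZL reduces to finding the generalized pure pairs and computing one variance for each. This gives a shorter proof, removes Assumption 3(b), and allows pure pairs to be Gaussian in Case II. Our results concern the population distribution. We have not studied the finite-sample behavior of the test in Lemma 3.

## A Proofs

### A.1 Proof of Lemma 1

(a) Otherwise there are distinct $U\in A$ and $W\in B$. Let $\pi_1$ be $X-U$ in the first setting and $X\leftarrow R-U$ in the second, and let $\pi_2$ be $Z-W$. These are disjoint paths in $\mathcal G^\circ$. If $U$ is latent, extend $\pi_1$ to a pendant child $U'\ne X$ of $U$. If $W$ is latent, extend $\pi_2$ to a pendant child $W'\ne Z$ of $W$.

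The added vertices are new and lie outside $T$. Indeed, in $\mathcal G^\circ$ each of $X$, $U$ and (if present) $Y$ has a neighbor on $\pi_1$, so none is $W'$. Each of $Z$ and $W$ has a neighbor on $\pi_2$, so neither is $U'$. Finally, $U'$ differs from $Y$ and $W'$ because its latent parent differs from theirs.

Every interior vertex of the two paths has an outgoing edge on its path. So we have disjoint treks from $X$ and $Z$ to $\mathbf O\setminus T$, contradicting (F2).

(b) Let $L$ be the common parent, and suppose $W\in\mathbf O\setminus T$ is adjacent to $Z$. Take a latent neighbor $L'$ of $L$ and a pendant child $U\ne W$ of $L'$. Since $U$ is not a child of $L$, it lies outside $T$. The disjoint treks $X\leftarrow L-L'\to U$ and $Z-W$ contradict (F2). ∎

### A.2 Proof of Proposition 1

(i) "Only if". The tetrad constraint follows from (1). Moreover, every observed child of a latent variable $L$ is a candidate. Treks with latent interiors join it to at least three other observed variables, among the pendant children of $L$ and of a latent neighbor of $L$. One of these lies outside $C$, and (F1) applies.

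(ii) "If". First note that a childless variable with at most two parents, all observed, is not a candidate. It is independent of all other variables given its parents, and we can choose $C$ to contain them. (Assumption 1 gives $|\mathbf O|\ge4$.) Now apply Lemma 1 in the first setting.

If $A=\emptyset$, the only possible neighbor of $X$ is $Z$. By Assumption 1(c), $Z$ is its parent, so $X$ is not a candidate. Hence $A\neq\emptyset$, and likewise $B\ne\emptyset$. Thus $A=B=\{W\}$.

Suppose $W$ is observed. Then all neighbors of $X$ and $Z$ lie in $\{X,Z,W\}$, so neither is a root, by Assumption 1(c). In a topological order, the earlier of $X,Z$ must have parent $W$. The later one is therefore childless and is not a candidate.

So $W$ is latent. By Lemma 1(b), applied to both orders of $X,Z$, neither has an observed neighbor outside $\{X,Z\}$. Hence $\{X,Z\}\in\mathbb S$. ∎

### A.3 Proof of Lemma 2

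(i) "Only if". This follows from (1).

(ii) "If". Apply Lemma 1 in the second setting, with $R=L$. Since $Z$ is adjacent to neither $X$ nor $Y$, we have $B=N(Z)\setminus\{L\}$. Since $L$ has at least four neighbors, $A\ne\emptyset$.

Suppose $A=B=\{W\}$. Then $\mathrm{Nei}(L)=\{X,Y,Z,W\}$, and $W$ is latent by Assumption 1(b). Having two latent parents, $Z$ lies in no pair of $\mathbb S$, so $\mathrm{Nei}(Z)=\{L,W\}$. By Assumption 2(a), $X$ or $Y$ is a pure child, so $\{X,Y\}$ is pure. This contradicts Assumption 2(b).

Hence $B=\emptyset$. By Assumption 1(c), $Z$ is not isolated, so $N(Z)=\{L\}$. By Lemma 1(b), $Z$ has no observed neighbor in $\mathcal G$ either. It is a pure child of $L$. ∎

### A.4 Proof of Lemma 3

We begin with an easy case of the theorem of Marcinkiewicz (1939).

*If the log characteristic function of $\epsilon$ has an affine second derivative near $0$, then $\epsilon$ is Gaussian.* (∗)

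Indeed, the characteristic function then equals $e^{P}$ near $0$, for a polynomial $P$ of degree at most three. If a characteristic function agrees near $0$ with an entire function, then $\mathbb E\,e^{iz\epsilon}$ exists and equals that function for all $z\in\mathbb C$ (Lukacs, 1970, Chapter 7). So $\log\mathbb E\,e^{u\epsilon}$ is a polynomial of degree at most three on $\mathbb R$. Being convex, it has degree at most two, which proves (∗).

Rescale the parent $L$ so that $\lambda_X=1$. Let $\psi_0,\psi_1,\psi_2$ be the log characteristic functions of $L,\epsilon_X,\epsilon_Y$.

1. Suppose $Y$ is not a parent of $X$. Let $d$ be the coefficient of $X\to Y$, with $d=0$ if $S$ is pure. Then $X=L+\epsilon_X$ and $Y=rL+d\epsilon_X+\epsilon_Y$, where $r-d\ne0$ is the coefficient of $L\to Y$. Hence $\psi=\psi_0(s+rt)+\psi_1(s+dt)+\psi_2(t)$, and
$$H=(d-r)\,\psi_1''(s+dt),\qquad K=d\,H+\psi_2''(t).$$
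So $H$ is a function of $s+dt$, and (4) holds with $\delta=d$. If $S$ is pseudo-pure, then $\psi_1''$ is nonconstant near $0$ by (∗). Thus $H(s,0)$ is nonconstant. So is $H(-\delta t,t)$ for every $\delta\ne d$, which rules out all such $\delta$.

2. Suppose $Y\to X$ has coefficient $c\neq0$. Then $Y=rL+\epsilon_Y$ and $X=L+\epsilon_X+c\epsilon_Y$, where $1-cr\ne0$ is the coefficient of $L\to X$. Hence $\psi=\psi_0(s+rt)+\psi_1(s)+\psi_2(cs+t)$, and
$$H=-r\,\psi_1''(s)+c(1-cr)\,\psi_2''(cs+t).$$
In the coordinates $u=s$, $v=cs+t$, this reads $H=f_1(u)+f_2(v)$. Both terms are continuous, and by (∗) neither is affine near $0$. Suppose $H$ is constant along a direction $(a,b)\ne0$ in these coordinates, say with $a\ne0$. Then
$$f_1(u+ah)-f_1(u)=f_2(0)-f_2(bh)$$
for all small $u,h$. The increments of the continuous function $f_1$ do not depend on $u$, so $f_1$ is affine near $0$, a contradiction. The case $b\neq0$ is symmetric. So $H$ is not a function of $s+\delta t$ for any $\delta$.

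This proves (b). Part (a) follows from item 1 when $S$ is pure, and from (b) with $\delta=0$ when it is not. ∎

### A.5 Proof of Theorem 1

Find $\mathbb S$ by Proposition 1, and choose a maximal family of disjoint pairs in it. Every pair meets a chosen one, so every latent variable is the parent of a chosen pair.

For a chosen pair $S=\{X,Y\}$, obtain $X'$ and $Q$ from Section 3.2 or 3.3. Take any observed $U\notin S\cup\{Q\}$ correlated with $X$. One exists, namely a pendant child of a latent neighbor of the parent. By (1) and (3), $\mathrm{Cov}(X,X')=\mu\mathrm{Var}(L_S)$ and $\mathrm{Cov}(X',U)=\mu\mathrm{Cov}(X,U)\neq0$. Therefore

$$\mathrm{Var}(L_S)=\frac{\mathrm{Cov}(X,X')\,\mathrm{Cov}(X,U)}{\mathrm{Cov}(X',U)}.\tag{5}$$

Equations (1) and (2) give all remaining covariances:

$$\mathrm{Cov}(L_S,X)=\mathrm{Var}(L_S),\qquad\mathrm{Cov}(L_S,Y)=r\,\mathrm{Var}(L_S),$$

$$\mathrm{Cov}(L_S,O)=\mathrm{Cov}(X,O),\qquad\mathrm{Cov}(L_S,L_{\tilde S})=\mathrm{Cov}(X,\tilde X).$$

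Here $O\in\mathbf O\setminus S$, and $\tilde S$ is any other chosen pair, with first member $\tilde X$.

Since $\Sigma_{\mathbf V}$ is positive definite, $L_S$ and $L_{\tilde S}$ have correlation ±1 exactly when $S$ and $\tilde S$ have the same parent. Keep one pair from each such class. This leaves exactly one nonzero multiple of each latent variable, with all covariances known. ∎

### A.6 Proof of Theorem 2

In a linear model, d-separation implies zero partial correlation, and (F1) gives the converse. So Theorem 1 determines all d-separations of $\mathcal G$. Given the d-separations of a directed acyclic graph, the PC algorithm returns its skeleton and v-structures (Spirtes et al., 2000).

Step 5 adds only correct directions. No edge points from $\mathbf O$ to $\mathbf L$, and reversing the edge directed by the second rule would give a v-structure that step 4 did not find. This proves claim 1.

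For claim 2, let $O_i\to O_j$, and let $L$ be a latent parent of exactly one endpoint. Then $L$ is not adjacent to the other. If $L\to O_j$, the edge lies in the v-structure $O_i\to O_j\leftarrow L$. If $L\to O_i$, it is directed by step 5 at the latest. ∎

## B The Original Algorithms

LZL phrase their Theorem 4 in terms of the output of their own Algorithms 1–4. We check that, under their assumptions, this output also satisfies both claims of Theorem 2.

**Their Algorithm 1** finds $\mathbb S$ by the test of Proposition 1. It marks as pure each pair that meets another, which is correct by the remark after Definition 1.

**Their Algorithm 2** calls an unmarked pair $\{X,Y\}$ pseudo-pure if some candidate $Z$ passes the test of Lemma 2, and records $Z$. For a pseudo-pure pair such a $Z$ exists by Assumption 2(a). For an unmarked pure pair none exists, since $\{X,Z\}$ would lie in $\mathbb S$. Each pair now comes with known pure children of its parent: its members, or the recorded $Z$. Two pairs are merged when such children coincide or form a pair in $\mathbb S$, which happens exactly when the parents agree.

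**Their Algorithm 3** examines each order $X,Y$ of an unmarked pair $S$. It seeks distinct $Z,Z'\in\mathbf O\setminus S$ such that $E=X+\alpha Y+\beta Z$ is independent of $X$, where $\alpha,\beta$ solve $\mathrm{Cov}(E,X)=\mathrm{Cov}(E,Z')=0$. On success it calls $S$ pseudo-pure and replaces $Y$ by $Y+X/\alpha$.

Let $d$ be the coefficient of $X\to Y$, or $0$ if that edge is absent. By the Darmois–Skitovich theorem, two independent linear forms in independent variables share only Gaussian terms (Kagan et al., 1973). So success forces the coefficient $1+\alpha d$ of $\epsilon_X$ in $E$ to vanish. Then $X\to Y$, and the replacement is $Y-dX$.

Conversely, let $X\to Y$, scale the parent $L$ so that $\lambda_X=1$, and take $V_1$ from Assumption 3(b). Let $V_2$ be a parent of $L$ if there is one, and as in Assumption 3(b) otherwise. Write $V_1=cL+\xi$, with $c$ the edge coefficient. By (F1), the other parents of $V_1$ share no ancestor with $L$, so $\xi$ shares no noise with $L$ or its parents. Hence $\mathrm{Cov}(\xi,V_2)=0$, where in the root case we use that $L$ d-separates $V_1$ from $V_2$.

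Let $Z,Z'$ be $V_1,V_2$, each replaced by a pendant child if it is latent. By (1), $Z=\nu L+\zeta$ with $\nu\ne0$, where $\zeta$ shares no noise with $X$ and is uncorrelated with $Z'$. Then

$$E=(1+\alpha r+\beta\nu)L+(1+\alpha d)\epsilon_X+\alpha\epsilon_Y+\beta\zeta.$$

Since $\mathrm{Cov}(L,Z')\ne0$ by (F1), the two covariance equations say exactly that the first two coefficients vanish. They have a unique solution, and it makes $E$ independent of $X$.

Two pure pairs are then merged as in their Algorithm 2. Any other two pairs, after replacement, are merged when
$$\mathrm{Cov}(X_1,Y_1)\mathrm{Cov}(X_2,Y_2)=\mathrm{Cov}(X_1,X_2)\mathrm{Cov}(Y_1,Y_2).$$
For their parents this says $\mathrm{Var}(L_1)\mathrm{Var}(L_2)=\mathrm{Cov}(L_1,L_2)^2$, that is, $L_1=L_2$.

**Their Algorithm 4** sets aside the members of pairs and the recorded variables. The remaining set contains all parents of its members, and each member has two indicators with independent errors (artificial ones if it is observed). To test whether $C$ separates $U$ from $W$, it checks whether the cross-covariance matrix of disjoint indicator sets for $\{U\}\cup C$ and $\{W\}\cup C$ is singular. That matrix is $\Sigma_{\{U\}\cup C,\{W\}\cup C}$ with rescaled rows and columns, so this is the partial correlation test. The argument of A.6 therefore applies to the remaining set, and the further rules of Meek (1995) add only correct directions.

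Finally, the variables set aside are restored with their known edges. They lie in no v-structure, and any edge between two of them joins variables with the same latent parent. Both claims of Theorem 2 follow. ∎
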